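# Learning Causal Trees of Unknown Structure from Single-Outcome Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on a causal system reveals an outcome rather than a probability. We show that outcomes suffice to learn every Boolean causal tree of bounded degree in polynomial time, even when the tree is unknown and all its internal nodes are latent. We make no gap, margin, or genericity assumption on the conditional probabilities, and no assumption on the input distribution. The learner returns a causal tree that obeys the same degree bound. With $n$ inputs it revises its hypothesis on at most $n$ examples and needs $O((n+\log(1/\delta))/\epsilon)$ unlabeled examples, whatever the degree and the desired precision. The main tool is a structural theorem: if each input noticeably affects the target in some context, then a single product distribution makes all inputs noticeably affect it at once.

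## Introduction

Latent variables make causal models computationally hard to learn from observation, and experiments are one way around this difficulty. Tadepalli, Barrie, and Russell (2019) studied this for causal trees, in which only the leaves can be set and only the leaves and the root can be seen. Extending the deterministic result of Tadepalli and Russell (1998), they proved that every such tree has a control normal form and used it to learn the conditional probability tables (CPTs) in polynomial time. Their algorithm, ControlExp, is given the tree, and each of its experiments returns an exact probability. Their stated sample bound for degree $k$ is $O(\frac{kn}{\epsilon}\log\frac n\delta)$.

The closest later work is that of Tadepalli and Russell (2021), who give a polynomial-time PAC algorithm for both the structure and the parameters of bounded-degree causal trees. Structure learning as such is therefore not new here. As far as we know, their analysis requires the probabilities being compared to be exact or separated by a gap. (We could consult only the abstract and opening of that paper, so this account of its assumptions is from memory. No proof below depends on it.)

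Causal trees are also related to read-once formulas. Deterministic formulas with arbitrary gates of bounded fan-in can be learned from membership and equivalence queries (Bshouty, Hancock, and Hellerstein 1995a). Arithmetic formulas can be learned from exact evaluations (Hancock and Hellerstein 1991; Bshouty, Hancock, and Hellerstein 1995b). Schapire (1994) learns noisy AND/OR/NOT formulas without queries, but under product distributions.

We consider the problem in which the tree is unknown, each experiment returns one bit, and both the CPTs and the input distribution are arbitrary. We prove that it can be solved in polynomial time for every fixed degree (Theorem 2). The number of examples does not depend on the degree, and the guarantee survives adversarial errors of inverse-polynomial size in all estimated probabilities.

One cannot obtain this by substituting estimates into an exact algorithm. Such algorithms recognize structure by testing identities, and without a gap an identity can fail by less than any feasible number of experiments can detect. The learner will sometimes group leaves that are far apart in the true tree. If each such decision multiplied the error by even a constant, the final error could be exponential.

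Our solution has three parts. We first prove that one randomized input exposes all influential leaves simultaneously. We then show that measurements around this input determine the function everywhere, with errors that add over the grouping decisions. Finally we release the leaves one at a time, using each model to design the experiments for the next.

These parts have exact antecedents. The first is a quantitative form of the justifying assignments used in the read-once literature cited above. The second is related to the local characterization of arithmetic read-once formulas by Volkovich (2016). The third adapts the technique of growing a restriction from counterexamples (Angluin, Hellerstein, and Karpinski 1993; Bshouty et al. 1994). Our contribution is the polynomial bounds that make all three work for arbitrary CPTs and inexact measurements.

## Problem Setup

A *causal tree* is a rooted tree of Boolean variables in which causality flows from the leaves to the root, which is the target. The direct causes of a node are its *parents*. Each non-leaf node has a CPT and its own independent randomness. The tree has *degree* $k$ if no node has more than $k$ parents. We assume that the target tree has $n\ge2$ leaves and degree $k\ge 2$, and write $f(x)=P(\mathit{target}=1\mid x)$.

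The learner knows $n$ and $k$. It can draw unlabeled examples from an unknown distribution $D$ on $\{0,1\}^n$. It can also run an *experiment* at any $x$, which returns an independent bit of mean $f(x)$. As in (Kearns and Schapire 1994), it seeks an $\epsilon$–$\gamma$-approximate model, that is, an $\hat f$ with
$$\Pr_{x\sim D}\big[\,|f(x)-\hat f(x)|>\gamma\,\big]\le\epsilon .$$

A *gate* is a real polynomial that is affine in each argument. A *formula* of degree $k$ is a tree with distinct variables at its leaves and gates of at most $k$ arguments at its other nodes. Interpolating the CPTs turns a causal tree into a formula whose gates map unit cubes into $[0,1]$. For $p\in[0,1]^n$, the value $f(p)$ is then the probability of the target when each leaf $i$ is independently set to 1 with probability $p_i$. We call an estimate of $f(p)$ with error at most $\tau$ a *$\tau$-evaluation*. By Hoeffding's inequality, $O(\tau^{-2}\log(2/\delta'))$ experiments provide one with probability $1-\delta'$.

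Fixing some leaves of a causal tree or formula gives another one of degree $k$. Constant and one-argument gates can be absorbed into their neighbors. So whenever there are at least two leaves, we assume that each gate has at least two arguments. There are then fewer than $n$ gates.

We use the control normal form of Tadepalli, Barrie, and Russell (2019) in the following way. As the input ranges over the cube, the parents of a node range independently over intervals whose endpoints are attained at Boolean inputs. We can compute these intervals bottom-up and rescale every nonconstant node below the root to have range exactly $[0,1]$, compensating in the gate that it feeds. The entries of the root table are then values of the formula. Hence a formula with values in $[-\eta,1+\eta]$ becomes a causal tree after clipping its root table, which changes it by at most $\eta$.

Let $\|g\|$ be the maximum of $|g|$ on the unit cube. The *influence* of leaf $i$ is $\mathrm{Inf}_i(g)=\|\partial_i g\|$. For a node $c$ that feeds a gate $G$, let $L_c=\|\partial_cG\|$. In normal form, $\mathrm{Inf}_i(g)$ is the product of the $L_c$ on the path from $i$ to the root, because the factors in the chain rule depend on disjoint sets of leaves. Thus the influences of a given tree are easy to compute.

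We need four standard facts about a polynomial $G$ that is affine in each of $j$ variables.

**(F1)** $\|\partial_iG\|\le2\|G\|$. If $G$ maps the cube into $[0,1]$, then $\|\partial_iG\|\le1$ and $\|\partial_i\partial_lG\|\le2$.

**(F2)** On a box in the unit cube with all sides at least $\xi$, the maximum of $|G|$ is at least $(\xi/2)^j\|G\|$. This follows by extrapolating one variable at a time.

**(F3)** Suppose $G$ maps a box $\prod R_c$ into an interval of length $r$. If $s$ is in the box and $|s'_c-s_c|\le e_c|R_c|$ for all $c$, then
$$|G(s')-G(s)|\le\tfrac r2\Big(\prod_c(1+2e_c)-1\Big).$$
This follows by expanding at $s$, where $|\partial_SG|\le2^{|S|-1}r/\prod_{c\in S}|R_c|$ for nonempty $S$.

**(F4)** If $|G|$ has maximum $m$ on a box and $0<\alpha<1$, then the average of $|G|^{-\alpha}$ on the box is at most $(2^\alpha/(1-\alpha))^jm^{-\alpha}$. For $j=1$ this holds because $|G|\le um$ on at most a $2u$ fraction of the interval. In general, integrate the variables in turn, replacing each by its value at a maximizing vertex.

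## Sensitive Inputs of Causal Trees

In this section we show that the separate contexts that expose individual leaves can be replaced by one randomized context.

**Definition 1** *A point $p$ of the unit cube is $\sigma$-sensitive for $g$ if $|\partial_ig(p)|\ge\sigma$ for every leaf $i$.*

The obvious candidates fail. At the center of the cube the derivatives of a conjunction are exponentially small, and those of a parity vanish. For $x_1x_2\vee x_3x_4$, some derivative vanishes at every Boolean point. Perturbing each gate separately can lose a factor at every level, and the depth may be linear in $n$.

Fix a tree with positive influences in which every node, including the root, has range $[0,1]$. Let $g_v$ be the function computed at node $v$. Put $\alpha=1/(4k)$ and
$$\psi_v(t)=\min\Big\{\sum_{i\text{ under }v}|\partial_ig_v(p)|^{-\alpha}\;:\;g_v(p)=t\Big\},\qquad t\in[0,1].$$
This measures how hard it is to expose all leaves under $v$ while holding $v$ at probability $t$. It may be infinite. It is lower semicontinuous by compactness, and hence measurable.

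For the next three lemmas, fix a node $v$ with gate $G$, write $\psi=\psi_v$, and let $c$ range over the parents of $v$. The chain rule gives
$$\psi(G(s))\le\sum_c|\partial_cG(s)|^{-\alpha}\psi_c(s_c).\tag{1}$$
We use the constants
$$K_0=34\sqrt k,\quad K=(k+1)K_0,\quad d_0=\frac1{2K^4},\quad r_0=\frac{d_0}{16},\quad C=\frac1{r_0}\ln\frac K{\sqrt{d_0}}.$$

**Definition 2** *A node $c$ has cost at most $M$ if*
$$\int_T\psi_c\le M|T|^{1/2}\qquad\text{and}\qquad\int_r^{1-r}\psi_c\le Me^{-Cr}$$
*for all intervals $T\subseteq[0,1]$ and all $r\in[0,1/2]$.*

Suppose each parent $c$ has cost at most $M_c$, and put $N_c=M_c/L_c$. An *$e$-line* is a segment on which argument $e$ of $G$ runs through $[0,1]$ while the others stay fixed. Its *slope* is the value of $|\partial_eG|$ on it, and its *image* is its image under $G$. The first lemma lets one parent sweep through the desired values while the other parents are slightly randomized.

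**Lemma 1** *Let $T$ be an interval of length $d>0$, let $0<w\le1/2$, and let $T^+$ be $T$ extended by $wd$ at both ends. Suppose an $e$-line of slope $\beta$ maps the interval $J_e$ onto $T^+$. Then*
$$\int_T\psi\le(1+2w)\beta^{1-\alpha}\int_{J_e}\psi_e+6\sqrt{kd/w}\sum_{c\ne e}N_c .$$
*If $h\neq e$, $\omega\ge d$, and $|\partial_hG|\le\omega$ on this part of the line, then $N_h$ can be replaced by $\omega^{1/4}N_h$.*

**Proof:** Put $\xi=wd/k$. We thicken the segment over $J_e$ into a box, one coordinate $c\ne e$ at a time, starting with $h$ if it is specified. At the turn of $c$, let $\ell_c\le1$ be the maximum of $|\partial_cG|$ on the box built so far. Choose an interval $J_c\subseteq[0,1]$ of length $\nu_c=\xi/\max(\xi,\ell_c)$ that contains coordinate $c$ of the line. Each thickening moves $G$ by at most $\xi$, and every side of the final box is at least $\xi$.

Consequently, for each $y\in\prod_{c\ne e}J_c$, the function $G(\cdot,y)$ on $J_e$ is within $wd$ of its values on the original line. It maps $J_e$ onto an interval that contains $T$ and has length at most $(1+4w)d\le3d$. Its slope is therefore at most $(1+2w)\beta$.

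Substitute $t=G(s_e,y)$ in the integral, apply (1), and average over $y$. Since $\partial_cG$ does not depend on coordinate $c$, we get
$$\int_T\psi\le(1+2w)\beta^{1-\alpha}\int_{J_e}\psi_e+3d\sum_{c\ne e}\mathbf E\big[|\partial_cG|^{-\alpha}\big]\,M_c\nu_c^{-1/2},$$
where the expectation is uniform over the final box.

Let $m_c$ be the maximum of $|\partial_cG|$ on that box. If $\nu_c<1$, then $m_c\ge\ell_c=\xi/\nu_c$. If $\nu_c=1$, then $m_c\ge L_c(\xi/2)^{k-1}$ by (F2). In both cases $m_c^{-\alpha}\le L_c^{-1}(2\nu_c/\xi)^{1/4}$. As $(2^\alpha/(1-\alpha))^k<1.6$, (F4) bounds the expectation by $2L_c^{-1}(\nu_c/\xi)^{1/4}$. The contribution of $c$ is thus at most
$$6dN_c(\xi\nu_c)^{-1/4}=6\sqrt{kd/w}\;N_c\max(\xi,\ell_c)^{1/4}.$$
The last factor is at most 1, and for $c=h$ it is at most $\omega^{1/4}$. □

A Whitney decomposition removes the need for a margin around $T$.

**Lemma 2** *If an interval $T$ lies in the image of a line, then $\int_T\psi\le K_0|T|^{1/2}\sum_cN_c$. If $h$ is any parent, $\omega\ge|T|$, and $|\partial_hG|\le\omega$ on the part of the line mapped into $T$, then $N_h$ can be replaced by $\omega^{1/4}N_h$.*

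**Proof:** Split the interior of $T$ into two intervals of each of the lengths $|T|/4,|T|/8,\dots$, each as far from the nearer end of $T$ as it is long. Their lengths $d_i$ satisfy $\sum\sqrt{d_i}\le4|T|^{1/2}$. Apply Lemma 1 to each with $w=1/2$. The first term of that lemma is at most
$$2\beta^{1-\alpha}M_e(2d_i/\beta)^{1/2}\le3\beta^{1/4}N_e\sqrt{d_i},$$
and $\beta\le\omega$ if $h=e$. Summing over $i$ proves both claims. □

Using Lemma 2 at every node would lose a constant factor per level. The next lemma avoids this loss when one parent dominates the others. Let $q=k^{O(1)}$ be the least even integer with $2^{q/2}\ge8kKe^{C/2}$.

**Lemma 3** *Put $W_c=M_cL_c^{-2C-1}$. Then $v$ has cost at most $\big(\sum_cW_c^{1/q}\big)^q$.*

**Proof:** Let $W=W_h$ be the largest of the $W_c$, and let $\rho W$ be the second largest. Put $\mu=1-L_h$ and $E=4kK\sqrt\rho\,W$. Since $N_c\le W_c$ and $e^\mu\le1/L_h$, we have
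$$\sum_{c\ne h}N_c\le k\rho W\le E/K,\qquad\sum_cN_c\le kW,\qquad e^{2C\mu}N_h\le W.\tag{2}$$

*Step 1: intervals swept by $h$.* Suppose an $h$-line of slope $\beta$ maps $T'$ onto $T$. We claim that
$$\int_T\psi\le\beta^{1-\alpha}\int_{T'}\psi_h+E|T|^{1/2}.\tag{3}$$
Note that the first term on the right is at most $M_h|T|^{1/2}$, because $|T'|=|T|/\beta$ and $\beta\le1$.

Take $w=\rho/2$. Apply Lemma 1 to the concentric subinterval of $T$ of length $|T|/(1+2w)$. Apply Lemma 2 to the two remaining pieces, each of length at most $w|T|$. By (2), the sum exceeds the first term of (3) by at most
$$\Big(\rho W+6\sqrt{2k/\rho}\;k\rho W+2K_0\sqrt{\rho/2}\;kW\Big)|T|^{1/2}\le E|T|^{1/2}.$$

*Step 2: short intervals.* We claim that every $T=[t_1,t_2]$ of length $d\le d_0$ satisfies
$$\int_T\psi\le(N_h+E)\sqrt d.\tag{4}$$
This follows from (3) if the image of some $h$-line contains $T$. Suppose none does.

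Let $y^-$ and $y^+$ be the coordinates other than $h$ of vertices at which $G=0$ and $G=1$, respectively. Hold $s_h=1/2$ and move from $y^-$ to $y^+$ one coordinate at a time. This uses at most $k-1$ lines. At any point of them where $G\in T$, the image of the $h$-line through that point is centered in $T$ and does not contain $T$. So $|\partial_hG|<2d$ there.

A value $t\in T$ missed by these lines satisfies $t<G(1/2,y^-)$ or $t>G(1/2,y^+)$. In the first case, the $h$-line at $y^-$ has an image $[0,\beta]$ with $t_1\le t<\beta/2$. This image contains $t$ but not $T$, so $\beta<t_2$, and hence $\beta<2d$. The second case is symmetric.

Thus $T$ is covered by the images of at most $k+1$ lines, to each of which Lemma 2 applies with $\omega=2d$. This gives
$$\int_T\psi\le K\sqrt d\,\Big((2d)^{1/4}N_h+\sum_{c\ne h}N_c\Big),$$
which implies (4) by (2) and the choice of $d_0$.

*Step 3: central intervals.* Let $\mu\le r\le1/2$. The image of a steepest $h$-line has length $1-\mu$, so it contains $[r,1-r]$. The preimage of this interval lies in $[r-\mu,1-r+\mu]$. By (3),
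$$\int_r^{1-r}\psi\le M_he^{C\mu}e^{-Cr}+E.\tag{5}$$

*Step 4: the whole range.* We claim that
$$\int_0^1\psi\le\sqrt{d_0}\,e^{C\mu}N_h+2E\le\sqrt{d_0}\,e^{-C\mu}W+2E.\tag{6}$$
The second inequality follows from (2). For the first, suppose $\mu\le r_0$. Apply (5) with $r=r_0$ and (4) to the two end intervals, and use $2\sqrt{r_0}=\sqrt{d_0}/2$ and $e^{-Cr_0}\le\sqrt{d_0}/2$.

If instead $\mu>r_0$, cover $[0,1]$ by the images of at most $k$ cube edges leading from a vertex with $G=0$ to a vertex with $G=1$. Lemma 2 bounds the integral by $KN_h+E$, and $K=\sqrt{d_0}e^{Cr_0}\le\sqrt{d_0}e^{C\mu}$.

*Step 5: the cost.* Both conditions of Definition 2 now hold with $M=W+2e^{C/2}E$. The first follows from (4) when $|T|\le d_0$, and otherwise from (6) and $d_0^{-1/2}\le e^{C/2}$. The second follows from (5) when $r\ge\mu$, and otherwise from (6). Finally, $\binom q{q/2}\ge2^{q/2}$ gives
$$M\le W\Big(1+\tbinom q{q/2}\sqrt\rho\Big)\le W(1+\rho^{1/q})^q\le\Big(\sum_cW_c^{1/q}\Big)^q.\qquad\square$$

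**Theorem 1** *There is a positive integer $b=k^{O(1)}$ with the following property. Let $g$ be a causal tree of degree $k$ with at most $n$ leaves, each of influence at least $\theta\in(0,1/2]$. Then $g$ has a $\sigma$-sensitive point for $\sigma=(\theta/n)^b$. Given $g$, such a point can be found with $(n/\theta)^{k^{O(1)}}$ arithmetic operations.*

**Proof:** Trees with at most one leaf are trivial. Otherwise normalize the tree, including its root. Rescaling the root multiplies all derivatives by a factor between $1$ and $1/\theta$.

A leaf has $\psi\equiv1$ and so has cost at most $e^{C/2}$. By Lemma 3 and induction, the root has cost at most
$$\Big(\sum_i\big(e^{C/2}\,\mathrm{Inf}_i^{-2C-1}\big)^{1/q}\Big)^q\le n^qe^{C/2}\theta^{-2C-1}=:M.$$
Hence $\psi_{\mathrm{root}}(t)\le M$ for some $t$. A point attaining this value is $\theta M^{-4k}$-sensitive for the original $g$. We choose $b$ so that $\theta M^{-4k}\ge2\sigma$.

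To find a sensitive point, take a grid in $[0,1]$ whose mesh $\xi$ is the largest power of two below $\sigma/(4k^2n^2)$. Call a labeling of the nodes by grid values *consistent* if the label of each non-leaf node is within $(k+1)\xi$ of its gate applied to the labels of its parents. For each leaf, multiply the values of $|\partial_cG|$ at these labels along its path to the root. The *score* of the labeling is the least of these products. Bottom-up dynamic programming over pairs of a node and its label finds a consistent labeling of maximum score with $n(2/\xi)^{O(k)}$ operations.

By (F1), rounding the node values at a $2\sigma$-sensitive point gives a consistent labeling of score at least $2\sigma-2kn\xi$. Conversely, let $p$ consist of the leaf labels of any consistent labeling. Errors add across gates by (F1), so every label is within $(k+1)n\xi$ of the value of its node at $p$. Hence every $|\partial_ig(p)|$ is at least the score minus $2k(k+1)n^2\xi$. The two losses together are at most $\sigma$. □

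## The Learning Algorithm

We develop the algorithm in four stages. We first give a local test which certifies that a small group of leaves acts through a single number. We then use the test to fit a whole tree around a sensitive point. Next we show how to extend a sensitive point to an additional leaf. The last stage uses examples to decide which leaves to add.

### Certifying a group of leaves

We write $u^S=\prod_{i\in S}u_i$, and $\mathbf e_a$ for the unit vector of coordinate $a$. The group $A$ in the next lemma need not be a subtree of the true formula.

**Lemma 4** *Let $Q(u)=\sum_{S\ne\emptyset}\lambda_Su^S$ be a formula of degree $k$ in at most $n$ variables, with $\lambda_{\{i\}}=1$ for all $i$. Suppose $|Q|\le2$ on a box $R=\prod R_i$ that contains $0$ and has all sides at least $\sigma\in(0,1]$. Partition the variables into $A$ and $B$ with $2\le|A|\le k$, and let $a\in A$. Let $\varphi(u)=\sum_{\emptyset\ne I\subseteq A}\varphi_Iu^I$ have all linear coefficients equal to 1. Suppose that*
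$$|\lambda_{I\cup J}-\varphi_I\lambda_{\{a\}\cup J}|\le\zeta\qquad(\emptyset\ne I\subseteq A,\ J\subseteq B,\ |J|\le k).\tag{7}$$
*Write $u=u'+u''$, with $u'$ supported on $A$ and $u''$ on $B$. There is a factor $\Lambda=(2/\sigma)^{O(k)}$, depending only on $\sigma$ and $k$, such that if $n\zeta\Lambda\le1$, then*
$$\big|Q(u)-Q\big(\varphi(u')\mathbf e_a+u''\big)\big|\le n\zeta\Lambda\qquad\text{for all }u\in R.$$

**Proof:** We write $\approx$ for equality up to $\zeta(2/\sigma)^{O(k)}$, and $\approx_n$ for equality up to $n$ times this amount. We chain these relations only a bounded number of times.

For a node $v$, let $Q_v$ be $Q$ with all leaves not under $v$ set to zero. This is a nonconstant affine function of the value of $v$, so we may take it to be the value of $v$. Let $G_v$ be the corresponding gate. The range $R_v$ of $Q_v$ on $R$ lies in $[-2,2]$ and has length at least $\sigma$.

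Keeping one leaf under each parent of $v$ shows that the coefficients of $G_v$ are among the $\lambda_S$. Finite differences give $|\lambda_S|\le2(2/\sigma)^{|S|}$. In particular, each gate is $(2/\sigma)^{O(k)}$-Lipschitz on arguments of size $(2/\sigma)^{O(1)}$.

Let $o$ be the root of the smallest subtree containing $A$. Then $Q=q_0+q_1Q_o$, where $q_0$ and $q_1$ depend only on leaves outside that subtree, and $|q_1|\le4/\sigma$ on $R$. It suffices to prove the lemma for $Q_o$, so we assume that $o$ is the root.

*Step 1: an identity on sparse inputs.* Fix a parent $c$ of the root and a leaf $j\in A$ that is not under $c$. If only $j$ and the leaves under $c$ are nonzero, then $Q=Q_c+u_j+\kappa Q_cu_j$ for a constant $\kappa$ with $|\kappa|\le8/\sigma^2$. Define
$$s\oplus t=s+t+\kappa st.$$
Taking $J=\emptyset$ in (7) gives $\varphi_I\approx\lambda_I$. Taking $I=\{j\}$ gives $\lambda_{\{a\}\cup J}\approx\lambda_{\{j\}\cup J}$. So for nonempty $I\subseteq A$ and $J\subseteq B$ under $c$, with $|J|\le k$,
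$$\lambda_{I\cup J}\approx\lambda_I\lambda_{\{j\}\cup J}=\kappa\lambda_I\lambda_J.$$
Comparing coefficients, we obtain
$$Q(w)\approx Q(w')\oplus Q(w'')\tag{8}$$
for every $w$ that is supported under $c$, has entries in $[-2,2]$, and has at most $k$ nonzero entries in $B$.

*Step 2: the identity on all inputs.* Fix $u\in R$ and a non-leaf node $v$ in the subtree of $c$. Let $d$ range over the parents of $v$. Define $w$ by placing $Q_d(u')$ on one $A$-leaf under $d$ and $Q_d(u'')$ on one $B$-leaf under $d$, for each $d$, and zero elsewhere. If the required leaf does not exist, the number to be placed is zero.

Then $Q(w')=Q_v(u')$ and $Q(w'')=Q_v(u'')$. Applying (8) to the part of $w$ under $d$ gives $Q_d(w)\approx Q_d(u')\oplus Q_d(u'')$. Applying it also to $w$ itself gives
$$G_v\big((Q_d(u')\oplus Q_d(u''))_d\big)\approx G_v\big((Q_d(w))_d\big)=Q(w)\approx Q_v(u')\oplus Q_v(u'').$$
Let $\zeta_1=\zeta(2/\sigma)^{O(k)}$ bound the total error in this display, uniformly in $u$ and $v$. Define
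$$e_v=\max_{u\in R}|Q_v(u)-Q_v(u')\oplus Q_v(u'')|\,/\,|R_v|.$$
At a leaf $e_v=0$. At any other node, (F3) gives
$$1+2e_v\le\prod_d(1+2e_d)+2\zeta_1/\sigma\le(1+2\zeta_1/\sigma)\prod_d(1+2e_d).$$
Hence $1+2e_c\le(1+2\zeta_1/\sigma)^n$. For a large enough $\Lambda$ we have $n\zeta_1/\sigma\le1$, and therefore
$$Q_c(u)\approx_nQ_c(u')\oplus Q_c(u'')\qquad(u\in R).\tag{9}$$

*Step 3: compressing the context.* Define $\bar u$ by placing $Q_c(u'')$ on one $B$-leaf under each parent $c$ of the root that has such a leaf, and zero elsewhere. It depends only on $u''$ and has at most $k$ nonzero entries. By (8) and (9), $Q_c(u)\approx_nQ_c(u'+\bar u)$ for each $c$. Applying the root gate,
$$Q(u'+u'')\approx_nQ(u'+\bar u).$$
In particular, $Q(t\mathbf e_a+u'')\approx_nQ(t\mathbf e_a+\bar u)$ for $t\in R_a$. Both sides are affine in $t$, so this extends to $|t|\le3$ at the price of a factor $O(1/\sigma)$. That range includes $t=\varphi(u')$, since $\varphi(u')\approx Q(u')$. Using (7) for the middle step, we conclude that
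$$Q(u)\approx_nQ(u'+\bar u)\approx Q(\varphi(u')\mathbf e_a+\bar u)\approx_nQ(\varphi(u')\mathbf e_a+u'').\qquad\square$$

### Fitting a tree around a sensitive input

Let $p$ be $\sigma$-sensitive for a causal tree $g$. In the coordinates $u_i=\partial_ig(p)(x_i-p_i)$ we have
$$g(x)-g(p)=F(u)=\sum_{S\ne\emptyset}\lambda_Su^S,\qquad\lambda_S=\frac{\partial_Sg(p)}{\prod_{i\in S}\partial_ig(p)}.$$
The procedure Fit in Table 1 repeatedly replaces a group of variables by one of its members. The function that remains to be explained is always an exact restriction of $F$. This is why earlier errors do not affect later tests.

> 1. Estimate $g(p)$ and all $\partial_Sg(p)$ with $|S|\le2k$. Compute estimates $\tilde\lambda_S$, with $\tilde\lambda_{\{i\}}=1$.
> 2. Let $Y$ be the set of leaves, and let $\Phi_i=u_i$ for $i\in Y$.
> 3. While $|Y|>1$:
>    - Find $A\subseteq Y$ with $2\le|A|\le k$, and $a\in A$, such that $|\tilde\lambda_{I\cup J}-\tilde\lambda_I\tilde\lambda_{\{a\}\cup J}|\le\zeta/2$ for all $\emptyset\ne I\subseteq A$ and all $J\subseteq Y\setminus A$ with $|J|\le k$.
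>    - Let $\varphi=\sum_{\emptyset\ne I\subseteq A}\tilde\lambda_Iu^I$. Replace $\Phi_a$ by $\varphi((\Phi_i)_{i\in A})$, and delete $A\setminus\{a\}$ from $Y$.
> 4. Express the remaining $\Phi_a$ in terms of $x$ using the estimated derivatives, and add the estimate of $g(p)$. Normalize, clip, and return the result.

Table 1: The Fit procedure, with tolerance $\zeta$.

**Lemma 5** *Let $g$ be a causal tree of degree $k$ with at most $n$ leaves, and let $0<\eta\le1$. Given a $\sigma$-sensitive point, Fit with a suitable tolerance returns a causal tree $\hat g$ of degree $k$ with $\|\hat g-g\|\le\eta$. It uses $n^{O(k)}$ operations and $\tau$-evaluations, where $\tau=\eta n^{-2}(\sigma/2)^{O(k)}$.*

**Proof:** Take $\zeta=\eta/(4n^2\Lambda)$. Each $\partial_Sg(p)$ is a signed sum of $2^{|S|}$ values of $g$ on the cube. So the coefficients that Fit uses have size $(2/\sigma)^{O(k)}$ and are estimated within $\tau(2/\sigma)^{O(k)}$. We can therefore choose $\tau$ as stated so that two things hold. A pair $(A,a)$ passes the test if the true coefficients satisfy $\lambda_{I\cup J}=\lambda_I\lambda_{\{a\}\cup J}$, and every pair that passes satisfies (7).

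Let $F_Y$ be $F$ with the variables outside $Y$ set to zero. It is a formula of degree $k$. If $|Y|>1$, it has a gate whose arguments form a set $A$ of between 2 and $k$ leaves. Then $F_Y=q_0+q_1F_A$, where $q_0,q_1$ do not involve $A$. Comparing coefficients gives the exact identities above. Hence step 3 always finds a pair.

Let $R^0$ be the unit cube in the coordinates $u$. It contains 0, its sides are at least $\sigma$, and $|F|\le1$ on it. We claim that after $j$ iterations, $\Phi=(\Phi_i)_{i\in Y}$ maps $R^0$ *onto* a box $R$ with $R_i\supseteq R_i^0$, and
$$|F-F_Y\circ\Phi|\le j\eta/(4n)\quad\text{on }R^0.$$
This is clear for $j=0$. If it holds for some $j<n$, surjectivity gives $|F_Y|\le2$ on $R$. Lemma 4 applied to $F_Y$ shows that the next iteration adds at most $n\zeta\Lambda=\eta/(4n)$ to the error. The new side for $a$ is the range of $\varphi$ on $\prod_{i\in A}R_i$. It contains $R_a$ because $\varphi(t\mathbf e_a)=t$. This proves the claim.

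At the end $F_Y=u_a$, so $|F-\Phi_a|\le\eta/4$ on $R^0$. Using the estimated derivatives moves each $u_i$ by at most $2\tau$. By (F3), the estimates in step 4 add an error of at most $2((1+4\tau/\sigma)^n-1)+\tau$, which is at most $\eta/4$ for $\tau$ of the stated form. The resulting formula is within $\eta/2$ of $g$, and clipping changes it by at most $\eta/2$. □

### Exposing one more leaf

To *nudge* a coordinate of a point, we increase it by $\sigma/(8k)$ if it is at most $1/2$, and otherwise decrease it by that amount. The *neighbors* of $p$ are the points obtained by nudging at most $k-1$ coordinates. They include $p$.

**Lemma 6** *Let $g$ be a causal tree of degree $k$ with leaves $X\cup\{l\}$, and let $\sigma\le1$. Suppose $|\partial_ig(p)|\ge\sigma/2$ for all $i\in X$. Then $|\partial_ig|\ge\sigma/4$ at every neighbor of $p$ for all $i\in X$, and at some neighbor*
$$|\partial_lg|\ge\mathrm{Inf}_l(g)\,\big(\sigma^2/(32k)\big)^k.$$

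**Proof:** The first claim follows from (F1). The second is trivial if $X$ is empty. Otherwise let $v$ be the node that $l$ feeds, with gate $G$. Then $\partial_lg=H\cdot\partial_lG$, where $H$ is the derivative of the root with respect to $v$. We have $|H|\le1$, so $\|\partial_lG\|\ge\mathrm{Inf}_l(g)$. Also $H$ does not depend on the leaves under $v$.

Choose a leaf $i_c$ under each other parent $c$ of $v$. The chain rule writes $\partial_{i_c}g(p)$ as a product of factors of absolute value at most 1. Hence $|H(p)|\ge\sigma/2$ and $|\partial_{i_c}g_c(p)|\ge\sigma/2$. Nudging subsets of the chosen leaves therefore moves these parents through the vertices of a box with sides at least $\sigma^2/(16k)$. By (F2), at one of these vertices $|\partial_lG|\ge\mathrm{Inf}_l(g)(\sigma^2/(32k))^{k-1}$. Multiplying by $|H(p)|$ proves the claim. □

### Assembling the learner

The learner keeps a set $X$ of *free* leaves, Boolean values $z$ for the other leaves, and a causal tree $\hat f$ on $X$. The tree models the restriction $f_{X,z}(x)=f(x_X,z)$. We set
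$$\theta=\frac\gamma{32n^3},\qquad\sigma=(\theta/n)^b,\qquad\eta=\frac\sigma{12n^2},\qquad\nu=\eta\Big(\frac{\sigma^2}{32k}\Big)^k.$$
Initially $X=\emptyset$, $z=0$, and $\hat f$ is a constant in $[0,1]$ within $\eta$ of $f(0)$. A *counterexample* is a Boolean $x$ with $|f(x)-f_{X,z}(x)|\ge\gamma/2$. Table 2 shows how one is processed.

> While some leaf $l\notin X$ has $z_l\ne x_l$:
> 1. Compute a $\sigma$-sensitive point $p$ of $\hat f$ by Theorem 1, and extend it by $p_l=z_l$. Let $g$ be the restriction of $f$ in which $l$ is free as well as $X$.
> 2. Estimate $\partial_lg$ within $\nu/4$ at every neighbor of $p$.
> 3. If some estimate has absolute value at least $3\nu/4$, add $l$ to $X$. Replace $\hat f$ by the result of Fit on $g$ at that neighbor, with sensitivity $\nu/2$ and accuracy $\eta$.
> 4. Otherwise set $z_l\leftarrow x_l$.
> 5. While some $i\in X$ has $\mathrm{Inf}_i(\hat f)<\theta$, remove $i$ from $X$, set $z_i\leftarrow x_i$, and fix leaf $i$ of $\hat f$ to $x_i$.

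Table 2: The procedure Update($x$).

**Lemma 7** *Suppose all estimates have the required accuracy and Update is called only on counterexamples, chosen arbitrarily. Then it is called at most $n$ times, and $\|\hat f-f_{X,z}\|\le\sigma/4$ before and after every call.*

**Proof:** Consider the first $n+1$ calls, or all calls if there are fewer. Within a call each leaf plays the role of $l$ at most once, since afterwards it is either free or fixed to $x_l$. So there are at most $n(n+1)$ iterations in total.

*Accuracy.* We show that after $j$ iterations the error $\|\hat f-f_{X,z}\|$ is at most $(j+1)\eta$, which is at most $\sigma/4$. Step 5 ensures that Theorem 1 applies at the start of each iteration. By (F1) and induction, $|\partial_ig(p)|\ge\sigma/2$ for $i\in X$, so Lemma 6 applies.

If step 3 is taken, the chosen neighbor is $\nu/2$-sensitive for $g$, and Lemma 5 resets the error to at most $\eta$. If step 4 is taken, then $|\partial_lg|<\nu$ at all neighbors. Hence $\mathrm{Inf}_l(g)<\eta$, and the error grows by at most $\eta$. Step 5 does not increase the error.

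*Freezing.* Regard step 4 as freeing $l$ and then fixing it to $x_l$. Say that a leaf is *frozen* when step 4 or step 5 fixes it. At that moment its influence in the current restriction of $f$ is at most $\theta+\sigma/2\le2\theta$. So freezing changes the restriction by at most $2\theta$ at any point, and by (F1) it lowers any other influence by at most $4\theta$. Freeing a leaf lowers no influence. Each call freezes at most $n$ leaves.

*Progress.* Let a call on $x$ begin with the free set $X_0$, and let $y=(x_{X_0},z)$. Whenever a leaf $i$ is frozen, set $y_i\leftarrow x_i$. At the end of the call, both $x$ and $y$ agree with $z$ outside $X$, and they agree with each other on $X_0$. Moreover,
$$|f(x)-f(y)|\ge\gamma/2-2n\theta\ge\gamma/4.$$
Changing $y$ to $x$ one bit at a time shows that some leaf of $X\setminus X_0$ has influence at least $\gamma/(4n)$ in $f_{X,z}$. Mark this leaf.

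During the next $n$ calls its influence falls by at most $4n^2\theta=\gamma/(8n)$. It stays above $2\theta$, so the leaf is not frozen. Hence different calls mark different leaves, and there cannot be $n+1$ calls. □

The full algorithm draws
$$m=\Big\lceil\frac{n\ln3+\ln(2/\delta)}{\epsilon}\Big\rceil$$
unlabeled examples. For each example $x$, it estimates $f(x)-f_{X,z}(x)$ within $\gamma/8$. If some estimate has absolute value at least $5\gamma/8$, it calls Update on that example and starts a new pass over the same sample. Otherwise it returns $\hat f$.

**Theorem 2** *Let $f$ be any Boolean causal tree of degree $k$ with $n$ leaves, let $D$ be any distribution, and let $\epsilon,\gamma,\delta\in(0,1)$. Without knowing the tree, the algorithm returns with probability at least $1-\delta$ a causal tree of degree $k$ that is an $\epsilon$–$\gamma$-approximate model of $f$. It uses $m=O((n+\log(1/\delta))/\epsilon)$ unlabeled examples. Its running time and its number of single-outcome experiments are at most*
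$$(n/\gamma)^{k^{O(1)}}\,m\log(m/\delta).$$
*The guarantee also holds if experiments are replaced by $\tau$-evaluations with adversarial errors, for some $\tau=(\gamma/n)^{k^{O(1)}}$.*

**Proof:** By Lemma 5 and the choice of parameters, all required estimates follow from $\tau$-evaluations with $\tau=(\gamma/n)^{k^{O(1)}}$. Suppose first that all evaluations are this accurate.

Then Update is called only on counterexamples, so by Lemma 7 there are at most $n+1$ passes. At termination, $|f(x)-f_{X,z}(x)|\le3\gamma/4$ on the whole sample. There are only $3^n$ pairs $(X,z)$. A fixed pair that violates this inequality with probability more than $\epsilon$ under $D$ satisfies it on the sample with probability at most $e^{-\epsilon m}$. By the usual union bound (Blumer et al. 1987), the probability that any such pair survives is at most $3^ne^{-\epsilon m}\le\delta/2$. If none does, then $\hat f$ is $\epsilon$–$\gamma$-approximate, since $\|\hat f-f_{X,z}\|\le\sigma/4\le\gamma/4$.

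The algorithm makes at most $N=n^{O(k)}+2m(n+1)$ evaluations. Using $O(\tau^{-2}\log(N/\delta))$ fresh experiments for each makes them all accurate with probability at least $1-\delta/2$. In the remaining event we stop the algorithm at its time bound.

The rest of the work is dominated by at most $n^2$ uses of Theorem 1 and Lemma 5. All numbers have polynomial bit length. Indeed, each run of Fit starts from fresh estimates, and normalization involves only values of read-once subformulas at Boolean points, whose lengths are polynomial in the total length of the coefficients. □

Noisy-OR, noisy-AND, and noisy parity nodes with any number of parents can be written as trees of degree 2. Theorem 2 therefore also learns trees built from such nodes in polynomial time, with no bound on their degree or depth.

## Conclusions

We showed that bounded degree alone makes Boolean causal trees learnable from examples and sampled outcomes. The learner needs neither the tree, nor exact probabilities, nor any separation between them. It does not promise to recover the true tree, since different trees can define arbitrarily close functions. It returns a tree with the same degree bound that predicts nearly the same probabilities.

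The result is theoretical, and we report no empirical evaluation. The exponent inherited from Theorem 1 is very large, and ControlExp remains far faster when the tree is known and exact probabilities are available. A sharper bound on sensitive inputs would directly reduce the number of experiments, and we leave the best exponent open.
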